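# Accurate Reconstruction Forces Autoencoders to Stretch Their Latent Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoencoders can align meaningful directions by stretching along the top singular vector of the data, and suitable initializations are known to produce this stretching. We ask whether an autoencoder can avoid it. For bias-free ReLU and leaky ReLU autoencoders on Gaussian data with a nonzero mean, we prove that it cannot if the hidden width $h$ is below twice the input dimension $d$ by a constant factor. At relative error $\varepsilon$, at least $2d-h-o(d)$ hidden units must have their kinks about $\sqrt{2\log(1/\varepsilon)}$ standard deviations or more from the mean. This bound is sharp, uniform in the dimension, and free of assumptions on the weights or the training algorithm. From it we derive the least possible stretching with its exact leading constant, a second width threshold at $h=3d/2$, and an alignment guarantee for row-normalized encoders.

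## 1 Introduction

In an aligned latent space, a semantic shift such as negating a word or applying a drug points in nearly the same direction wherever it is applied. Jain, Radhakrishnan and Uhler [1] traced the alignment produced by autoencoders $f(x)=A\phi(Bx)$ to a stretching by the encoder $B$ along the top left singular vectors of the data. In their theorems, $B$ is initialized using the data and already stretches before training. They asked which other initializations guarantee alignment.

We ask instead **how little an accurate autoencoder can stretch**. A linear autoencoder of width $h\ge d$ need not stretch at all. Neither does a ReLU autoencoder of width $2d$, the width in the nonlinear theorem of [1], since $x=\phi(x)-\phi(-x)$. However, the nonlinear experiments in [1] use $(d,h)=(300,400)$ and $(911,1024)$, which lie strictly between $d$ and $2d$.

We show that in this range the reconstruction objective alone forces stretching. Our contributions are as follows.

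1. We prove that an accurate autoencoder has at most $2(h-d)+o(d)$ hidden units whose kinks pass near the data. The weights may be unbounded. The proof uses the wave equation to build linear operators that switch off half of these units.
2. We determine the least stretching along the top singular vector that is compatible with a given error. We also determine the least condition number of the encoder, whose behavior changes at $h=3d/2$.
3. We deduce that every rotation-equivariant training procedure that reaches small error aligns the latent space, once the rows of the encoder are normalized.

## 2 Related Work

Alignment in over-parameterized leaky ReLU autoencoders was observed in [2]. The closest work to ours is [1], which computed the stretching under gradient flow for spectrally initialized linear networks and for a ReLU network on two antipodal points. Those results describe particular trajectories. Ours hold for every network with small loss.

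Shevchenko et al. [3] derived fundamental limits for two-layer autoencoders with odd activations on centered Gaussian data. Appendix F borrows their combination of Hermite expansions and Hadamard products. Nguyen [4] analyzed wide weight-tied autoencoders, and Refinetti and Goldt [5] found that undercomplete ReLU autoencoders need biases to reach the PCA error. Medina and Lam [6] bounded the reconstruction error in terms of Jacobian singular values for a different architecture. These works do not bound the stretching from below.

Width $2d$ is necessary for a ReLU layer to be globally injective [7]. Injectivity on a ball was studied in [8], and conditioning of ReLU layers in [9]. The obstruction here is the linear decoder, so it also applies to leaky ReLU layers, which are injective whenever $B$ is. Exact cancellation of kinks in shallow networks is well understood [10], and Lemma 1 is an easy consequence of it. To our knowledge, no approximate version that is uniform in the dimension and the weights was known. Using finite propagation speed to localize functions of a Laplacian is a classical idea [11].

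## 3 Producing Stretching through Exact Reconstruction

Throughout, $\phi(z)=\max(z,sz)$ for a fixed $s\in[0,1)$, and $f(x)=A\phi(Bx)$ with $A\in\mathbb R^{d\times h}$ and $B\in\mathbb R^{h\times d}$. We write $a_j$ for the columns of $A$ and $b_j$ for the rows of $B$, and assume that no $b_j$ is zero. The mechanism is easiest to see at zero error (proof in Appendix A).

**Lemma 1.** *If $f(x)=x$ on an open ball, then at most $2(h-d)$ of the functions $b_j^Tx$ change sign on that ball.*

If the ball has center $\mu$ and radius $\rho$, the remaining $2d-h$ or more rows satisfy $|b_j^T\mu|\ge\rho\|b_j\|$. Each row may lean only slightly toward $\pm\mu$, but these contributions add up in $\|B\mu\|^2$.

This argument uses exact cancellation. At positive error, nearly parallel units with very large decoder weights can almost cancel, and we need a different approach.

## 4 Accurate Reconstruction Leads to Large Margins

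### 4.1 Preliminaries

**Definition 1 (Error and margins).** For $X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, the *relative error* of $f$ and the *margin* of unit $j$ are
$$\operatorname{err}(f)=\frac1d\,\mathbb E\big\|\Sigma^{-1/2}(f(X)-X)\big\|^2,\qquad t_j=\frac{b_j^T\mu}{\|\Sigma^{1/2}b_j\|}.$$
We call $f$ *$\varepsilon$-accurate* if $\operatorname{err}(f)\le\varepsilon$, and we write $L=\log(1/\varepsilon)$.

Thus $|t_j|$ is the distance, in standard deviations, from the mean to the kink of unit $j$.

### 4.2 Counting the Units with Small Margin

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d,h,\mu,\Sigma,A,B$, all $t\ge0$ and all $T\ge t+1$,*
$$\#\{j:|t_j|\le t\}\le 2(h-d)+2h\,e^{-(T-t)^2/4}+\frac{C\,T^9e^{T^2/2}}{(1-s)^2}\,d\operatorname{err}(f).$$

The proof is in Appendix B. The Jacobian of $f$ is a sum of $h$ rank-one matrices, each weighted by the slope of one unit. We construct two linear operators that fix constant functions and amplify the error by a factor independent of $d$. At a typical input, each unit with small margin has its slope sent to exactly zero by one of the two operators. Both transformed Jacobians remain close to the identity and so need rank close to $d$. This limits the number of such units to about $2h-2d$.

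For small $\varepsilon$, take $T=\sqrt{2L}-1$ and $t_\varepsilon=T-L^{1/4}$, so that $t_\varepsilon^2=(2-o(1))L$. Since $\varepsilon T^9e^{T^2/2}\to0$, Theorem 1 gives, for $h\le2d$,
$$\#\{j:|t_j|\le t_\varepsilon\}\le2(h-d)+\delta_\varepsilon\Big(1+\frac{\operatorname{err}(f)}{\varepsilon}\Big)d. \tag{1}$$
Here $\delta_\varepsilon$ depends only on $\varepsilon$ and $s$, and $\delta_\varepsilon\to0$ as $\varepsilon\to0$.

The bound is affine in the error, so it extends to arbitrary mixtures of Gaussians with a common covariance (proof in Appendix C).

**Corollary 1.** *Let $X=Y+Z$, where $Z\sim\mathcal N(0,I)$ and $Y$ is independent of $Z$ with finite second moment. Suppose that $d\le h\le2d$, that the rows of $B$ have equal norms, and that $\mathbb E\|f(X)-X\|^2\le\varepsilon d$. Then, for small $\varepsilon$,*
$$\frac{\mathbb E\|BY\|^2}{\mathbb E\|BZ\|^2}\ge\frac{2d-h-2\delta_\varepsilon d}{h}\;t_\varepsilon^2 .$$

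**Remarks.** Dividing $b_j$ by a positive number and multiplying $a_j$ by the same number leaves $f$ unchanged, so equal row norms can always be arranged. When $h/d$ stays below 2, the corollary says that the latent signal-to-noise ratio is at least of order $\log(1/\varepsilon)$, however small it is in the input. The signal $Y$ determines the top singular vectors of the data, since $\mathbb EXX^T=\mathbb EYY^T+I$.

## 5 Stretching and Alignment in Accurate Autoencoders

We now take $X\sim\mathcal N(\mu,I)$. Other isotropic noise levels follow by homogeneity. The top singular vector of the data is $u=\mu/\|\mu\|$. Asymptotic statements refer to any sequence of problems with $h\ge d$ and
$$\varepsilon\to0,\qquad h/d\to\alpha\in[1,2),\qquad L=o(\|\mu\|^2),\qquad\|\mu\|^2=O(d).$$
The third condition keeps the required margins well below the largest possible margin, $\|\mu\|$. The fourth says that the mean does not dominate the total noise. The scale of the squared stretching is
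$$\Gamma=\frac{2d\log(1/\varepsilon)}{\|\mu\|^2}\longrightarrow\infty .$$
Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $B$ and let $\kappa=\sigma_1/\sigma_d$. Ratios with denominator zero are taken to be infinite.

### 5.1 Quantifying the Least Possible Stretching

We first exhibit two accurate autoencoders (proof in Appendix D).

**Lemma 2.** *Far enough along the sequence, the following hold.*

*(a) There is an $\varepsilon$-accurate autoencoder with $2(h-d)$ margins equal to $0$, with $2d-h$ margins equal to $\sqrt{2L}$, and with*
$$B^TB=I+(\kappa_0^2-1)uu^T,\qquad\kappa_0^2=(2-\alpha+o(1))\Gamma.$$

*(b) There is an $\varepsilon$-accurate autoencoder with $\sigma_d\ge1$, $\|Bu\|^2\le M$ and $\sigma_1^2\le\max\{M,O(1/\varepsilon)\}$, where $M=2+(2+o(1))(3d-2h)_+L/\|\mu\|^2$.*

Part (a) shows that both the count $2(h-d)$ and the level $\sqrt{2L}$ in (1) are sharp. Together with Theorem 1, the two constructions identify the least stretching along $u$, relative to an average direction and relative to the least stretched direction (proof in Appendix E).

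**Theorem 2.** *(a) Over all $\varepsilon$-accurate autoencoders whose encoder rows have equal norms,*
$$\inf\frac{\|Bu\|^2}{\|B\|_F^2/d}=\Big(\frac{2-\alpha}{\alpha}+o(1)\Big)\Gamma.$$

*(b) Over all $\varepsilon$-accurate autoencoders,*
$$\inf\frac{\|Bu\|^2}{\sigma_d^2}=\big((3-2\alpha)_++o(1)\big)\Gamma.$$

**Remarks.** For $\alpha<3/2$, no choice of weights avoids stretching along $u$. Both widths used in [1] are below $3d/2$. For $\alpha>3/2$, the encoder of Lemma 2(b) has $\|Bu\|^2/\sigma_d^2\le2$, but it stretches many other directions by a factor of order $\varepsilon^{-1/2}$. We show next that a condition number of this order is necessary.

### 5.2 Quantifying the Least Possible Condition Number

**Theorem 3.** *Every sequence of $\varepsilon$-accurate autoencoders with $\varepsilon\kappa^2\to0$ satisfies*
$$\|Bu\|^2\ge(2-\alpha-o(1))\,\Gamma\,\sigma_d^2.$$
*Moreover, the infimum $\kappa_*$ of $\kappa$ over all $\varepsilon$-accurate autoencoders satisfies*
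$$\kappa_*^2=\begin{cases}(2-\alpha+o(1))\,\Gamma&\text{if }\varepsilon\Gamma\to0,\\ (3-2\alpha+o(1))\,\Gamma&\text{if }\varepsilon\Gamma\to\infty\text{ and }\alpha<3/2,\\ \Theta(1/\varepsilon)&\text{if }\varepsilon\Gamma\to\infty\text{ and }\alpha>3/2.\end{cases}$$

The proof is in Appendix F.

**Remarks.** The first case includes the regime $\|\mu\|^2\asymp d$, in which the mean and the noise have comparable size. There the encoder of Lemma 2(a) is asymptotically optimal. Up to an isometry of the latent space, it is a degree-one polynomial in $\mathbb EXX^T$. This is the form that [1] imposes through initialization.

### 5.3 Aligning Latent Spaces without a Special Initialization

As in [1], we measure the alignment of $q_1$ and $q_2$ by $\cos(Bq_1,Bq_2)$, which we set to zero if either vector vanishes (proof in Appendix G).

**Corollary 2.** *Let $(A,B)$ be a random $\varepsilon$-accurate autoencoder whose encoder rows have equal norms. Suppose that $BO$ has the same law as $B$ for every orthogonal $O$ with $Ou=u$. Then any two vectors $q_1,q_2$ making angles $\theta_1,\theta_2<\pi/2$ with $u$ satisfy*
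$$\mathbb E\cos(Bq_1,Bq_2)\ge1-\Big(\frac{4\alpha}{2-\alpha}+o(1)\Big)\frac{\tan^2\theta_1+\tan^2\theta_2}{\Gamma}.$$

**Remarks.** The invariance holds for every rotation-equivariant training procedure, after conditioning on reaching error $\varepsilon$ and normalizing the rows. An example is SGD from i.i.d. centered Gaussian weights, with or without momentum and weight decay. For such a procedure, directions at fixed acute angles to $u$ become perfectly aligned in the limit, even if they were orthogonal in the input.

## 6 Conclusion

For bias-free autoencoders of width between $d$ and $2d$, stretching along the top singular vector is a cost of accurate reconstruction on Gaussian data, and we have computed this cost to leading order. Linear autoencoders, autoencoders of width $2d$, and autoencoders with hidden biases can all avoid it.

We do not prove that training reaches small error. The Gaussian noise also matters: the identity encoder reconstructs nonnegative data exactly, so our results do not by themselves explain the experiments on min-max scaled gene expression data in [1, 2]. It would be interesting to know which noise distributions admit an analogue of Theorem 1, and whether the forced stretching compounds with depth.

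## A Proof of Lemma 1: Exact Reconstruction

Suppose that $n$ units change sign on the ball, and group them by their hyperplanes $b_j^\perp$. Within a group, let $M_+$ and $M_-$ be the sums of $a_jb_j^T$ over the two orientations of $b_j$. The Jacobian of $f$ jumps by $\pm(1-s)(M_+-M_-)$ across a generic point of the hyperplane, so $M_+=M_-$. The group therefore contributes $(1+s)M_+$ to the Jacobian, and this matrix has rank at most half the size of the group. Since the Jacobian is $I$, we get $d\le(h-n)+n/2$. ∎

## B Proof of Theorem 1: Counting the Units with Small Margin

### B.1 Hermite multipliers

Let $\gamma$ and $\Phi$ be the standard normal density and distribution function. Let $H_k$ be the orthonormal Hermite polynomials in $L^2(\gamma)$, and let $N=-\partial_x^2+x\partial_x$. We use the standard facts
$$NH_k=kH_k,\qquad H_k'=\sqrt k\,H_{k-1},\qquad|H_k(x)|\le2e^{x^2/4},\qquad H_k(0)^2=2^{-k}\binom{k}{k/2}\ge\frac1{\sqrt{2k}},$$
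where the last holds for even $k\ge2$. If $\psi\in C_c^\infty$, then $k^n\langle\psi,H_k\rangle=\langle N^n\psi,H_k\rangle$, so the coefficients of $\psi$ decay faster than any power of $k$. Hermite series with such coefficients converge locally uniformly with all derivatives.

Let $Z\sim\mathcal N(0,I_d)$, and let $\Pi_k$ be the projection onto the span of the Hermite polynomials of total degree $k$. A *multiplier* is an operator $\Lambda=\sum_k\lambda_k\Pi_k$, applied entrywise to matrix-valued functions. We set
$$|\Lambda|=\sup_k\sqrt{k+1}\,|\lambda_k|.$$
We need two properties.

- For a unit vector $w$, the function $H_k(w^Tz)$ lies in the range of $\Pi_k$. Hence $\Lambda$ maps $\psi(w^Tz)$ to $(\Lambda\psi)(w^Tz)$.
- For Lipschitz $g:\mathbb R^d\to\mathbb R^d$, Gaussian integration by parts gives $\mathbb E\|\Pi_k\nabla g\|_F^2=(k+1)\,\mathbb E\|\Pi_{k+1}g\|^2$. Hence
$$\mathbb E\|\Lambda\nabla g(Z)\|_F^2\le|\Lambda|^2\,\mathbb E\|g(Z)\|^2. \tag{2}$$

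We also use the usual domain of dependence property of the wave equation.

**Lemma 3.** *Let $U\in C^2(\mathbb R^2)$ solve $U_{yy}-U_{xx}=pU_x+qU_y$ with $p,q$ continuous. If $U(x,0)=c$ and $U_y(x,0)=0$ for $|x-x_0|\le\rho$, then $U=c$ on $\{|x-x_0|+|y|\le\rho\}$.*

*Proof.* For $0\le y\le\rho$, let $e(y)=\int_{|x-x_0|\le\rho-y}(U_x^2+U_y^2)\,dx$. Differentiate and integrate by parts. The boundary terms have the form $-(U_x\pm U_y)^2$, so $e'\le Ce$. Since $e(0)=0$, we get $e=0$. The case $y\le0$ is symmetric. ∎

### B.2 Two multipliers acting on step functions

Write $\chi_t(x)=\mathbf 1\{x+t>0\}$. The first multiplier smooths a step without changing it away from the jump.

**Lemma 4.** *For $0<\tau\le1$, there is a multiplier $\Lambda_1$ with $\Lambda_11=1$ and $|\Lambda_1|^2\le2/\tau^2$ such that, for every $t$, we have $\Lambda_1\chi_t(x)=\chi_t(x)$ for almost every $x$ with $|x+t|>\tau$.*

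*Proof.* Take $\lambda_k=\tau^{-1}\int_0^\tau\cos(y\sqrt k)\,dy$. Then $\lambda_0=1$ and $|\lambda_k|\le1/(\tau\sqrt k)$, which gives the bound on $|\Lambda_1|$.

For $\psi\in C_c^\infty$, the function
$$V(x,y)=\sum_k\cos(y\sqrt k)\langle\psi,H_k\rangle H_k(x)$$
solves $V_{yy}-V_{xx}=-xV_x$ with $V(\cdot,0)=\psi$ and $V_y(\cdot,0)=0$. By Lemma 3, $\Lambda_1\psi=\tau^{-1}\int_0^\tau V(\cdot,y)\,dy$ vanishes at distance greater than $\tau$ from the support of $\psi$.

Approximate $\chi_t$ and $1-\chi_t$ in $L^2(\gamma)$ by such functions supported in the respective half-lines. It follows that $\Lambda_1\chi_t=0$ almost everywhere on $\{x+t<-\tau\}$, and that $\Lambda_1(1-\chi_t)=0$ almost everywhere on $\{x+t>\tau\}$. ∎

The second multiplier flattens all steps with small margin to the same constant. This is the main step of the proof.

**Lemma 5.** *For $T\ge1$, there is a multiplier $\Lambda_2$ with $\Lambda_21=1$ and $|\Lambda_2|^2\le CT^9e^{T^2/2}$ such that $\Lambda_2\chi_t(x)=\frac12$ whenever $|t|+|x|\le T$.*

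*Proof.* The Hermite coefficients of $\chi_t$ are
$$c_0(t)=\Phi(t),\qquad c_k(t)=\gamma(t)H_{k-1}(-t)/\sqrt k\quad(k\ge1).$$
They satisfy $c_k''+tc_k'=-kc_k$, while $H_k''-xH_k'=-kH_k$. Hence, for any rapidly decaying $(\lambda_k)$, the smooth function
$$U(t,x)=\Lambda\chi_t(x)=\sum_k\lambda_kc_k(t)H_k(x)$$
solves the wave equation
$$U_{xx}-U_{tt}=xU_x+tU_t .$$
We treat $x$ as time and choose $(\lambda_k)$ to prescribe the data at $x=0$.

Fix a smooth $\zeta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define the odd function
$$G(t)=\zeta\big(T(|t|-T)\big)\,\frac{\Phi(t)-\frac12}{\gamma(t)}\in C_c^\infty .$$
Set $\lambda_0=1$, set $\lambda_k=0$ for odd $k$, and set
$$\lambda_k=\frac{\sqrt k\,\langle G,H_{k-1}\rangle}{H_k(0)}\qquad\text{for even }k\ge2.$$
These numbers decay rapidly. The function $U$ is even in $x$, so $U_x(t,0)=0$. Since $G$ has only odd Hermite coefficients,
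$$U(t,0)=\Phi(t)-\gamma(t)\sum_{k\ge2\text{ even}}\langle G,H_{k-1}\rangle H_{k-1}(t)=\Phi(t)-\gamma(t)G(t).$$
This equals $\frac12$ for $|t|\le T$. By Lemma 3, $U=\frac12$ on $\{|t|+|x|\le T\}$.

It remains to bound $|\Lambda_2|$. For even $k\ge2$,
$$(k+1)\lambda_k^2\le(k+1)k\sqrt{2k}\,\langle G,H_{k-1}\rangle^2\le k^4\langle G,H_{k-1}\rangle^2\le\|(N+1)^2G\|_{L^2(\gamma)}^2 .$$
The function $G$ is supported in $\{|t|\le T+1/T\}$, where $|G^{(n)}(t)|\le CT^ne^{t^2/2}$ for $n\le4$. Also, $(N+1)^2G$ is a fixed linear combination of terms $t^iG^{(n)}$ with $i+n\le4$. Therefore
$$\|(N+1)^2G\|^2_{L^2(\gamma)}\le CT^8\int_{|t|\le T+1/T}e^{t^2/2}\,dt\le C'T^9e^{T^2/2}.\qquad∎$$

### B.3 The rank argument

Let $g(z)=\Sigma^{-1/2}\big(f(\mu+\Sigma^{1/2}z)-\mu\big)-z$, so that $\mathbb E\|g(Z)\|^2=d\operatorname{err}(f)$. Put
$$w_j=\frac{\Sigma^{1/2}b_j}{\|\Sigma^{1/2}b_j\|},\qquad M_j=\Sigma^{-1/2}a_jb_j^T\Sigma^{1/2},\qquad\xi_j=s+(1-s)\chi_{t_j}.$$
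Each $M_j$ has rank at most one, and almost everywhere
$$\nabla g(z)=\sum_j\xi_j(w_j^Tz)\,M_j-I.$$

Take $\tau=e^{-(T-t)^2/4}$, and define
$$\Lambda_\pm=\Lambda_2\pm\frac{1+s}{1-s}(\Lambda_1-\Lambda_2).$$
Both operators fix constants. Since $\tau^{-2}\le e^{T^2/2}$, Lemmas 4 and 5 give $|\Lambda_\pm|^2\le C(1-s)^{-2}T^9e^{T^2/2}$. Moreover,
$$\Lambda_\pm\nabla g=J_\pm-I,\qquad J_\pm(z)=\sum_j(\Lambda_\pm\xi_j)(w_j^Tz)\,M_j.$$

Call unit $j$ *good at $z$* if $|t_j|+|w_j^Tz|\le T$ and $|w_j^Tz+t_j|>\tau$. Let $n(z)$ be the number of good units. For almost every $z$ and every unit that is good at $z$, Lemmas 4 and 5 give
$$(\Lambda_\pm\xi_j)(w_j^Tz)=\frac{1+s}2\Big(1\pm\operatorname{sign}(w_j^Tz+t_j)\Big).$$
Each good unit is thus absent from one of the two sums $J_\pm(z)$, and so
$$\operatorname{rank}J_+(z)+\operatorname{rank}J_-(z)\le2h-n(z).$$
Every $d\times d$ matrix $J$ satisfies $\|J-I\|_F^2\ge\dim\ker J=d-\operatorname{rank}J$. Hence
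$$n(z)\le2(h-d)+\|J_+(z)-I\|_F^2+\|J_-(z)-I\|_F^2 .$$
Taking expectations and applying (2),
$$\mathbb E\,n(Z)\le2(h-d)+\big(|\Lambda_+|^2+|\Lambda_-|^2\big)\,d\operatorname{err}(f).$$

Finally, a unit with $|t_j|\le t$ fails to be good with probability at most
$$\mathbb P(|w_j^TZ|>T-t)+\mathbb P(|w_j^TZ+t_j|\le\tau)\le e^{-(T-t)^2/2}+\tau\le2\tau.$$
Thus $\mathbb E\,n(Z)\ge\#\{j:|t_j|\le t\}-2h\tau$, and the theorem follows. ∎

## C Proof of Corollary 1: Gaussian Mixtures

Scale the rows to have norm one, so that $\mathbb E\|BZ\|^2=h$. Conditionally on $Y$, the margins are $b_j^TY$. Writing $\operatorname{err}_Y$ for the conditional error, (1) gives
$$\|BY\|^2\ge t_\varepsilon^2\,\#\{j:|b_j^TY|>t_\varepsilon\}\ge t_\varepsilon^2\Big(2d-h-\delta_\varepsilon\big(1+\operatorname{err}_Y/\varepsilon\big)d\Big).$$
Take expectations and use $\mathbb E\operatorname{err}_Y\le\varepsilon$. ∎

## D Proof of Lemma 2: Two Accurate Autoencoders

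Let $m=h-d$, $r=2d-h$ and $R=\|\mu\|$. Split $\mathbb R^d$ orthogonally as $V_1\oplus V_2$, with $\dim V_1=m$, $\dim V_2=r$ and $u\in V_2$. Choose orthonormal bases $e_1,\dots,e_m$ of $V_1$ and $g_1,\dots,g_r$ of $V_2$, with $g_j^Tu=1/\sqrt r$ for all $j$.

**(a)** For each $e_i$, use two units with rows $\pm e_i/\sqrt2$ and columns $\pm\sqrt2\,e_i/(1+s)$. They have margin zero. They reconstruct the $V_1$ component exactly, since $\phi(z)-\phi(-z)=(1+s)z$.

For $V_2$, put
$$\kappa_0^2=\frac{2L(r-1)}{R^2-2L}=(2-\alpha+o(1))\Gamma,\qquad W=I+(\kappa_0-1)uu^T,$$
and use $r$ units with $b_j=Wg_j$ and $a_j=W^{-1}g_j$. Then $B^TB=W^2$, as claimed. Far enough along the sequence, $\kappa_0\ge1$ and $R^2\ge4L$. The $r$ units satisfy
$$\|b_j\|^2=\frac{r-1+\kappa_0^2}{r}=\frac{r-1}{r}\cdot\frac{R^2}{R^2-2L}\le2,\qquad t_j^2=\frac{\kappa_0^2R^2}{r-1+\kappa_0^2}=2L.$$

The sum $\sum_{j\le r}a_jb_j^T$ is the projection onto $V_2$, and the matrix with columns $a_1,\dots,a_r$ has operator norm at most one. Since $|\phi(z)-z|\le(-z)_+$, and $\mathbb E(Z_1-t)_+^2\le\frac12e^{-t^2/2}$ for $t\ge0$,
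$$\mathbb E\|f(X)-X\|^2\le\sum_{j\le r}\|b_j\|^2\,\mathbb E\big(Z_1-\sqrt{2L}\big)_+^2\le r\varepsilon\le\varepsilon d.$$

**(b)** Start from the network of (a) with $\varepsilon/2$ in place of $\varepsilon$. Let $n=\min(m,r)$, so that $r-n=(3d-2h)_+$. Let $v_1,\dots,v_n$ be an orthonormal basis of the orthogonal complement of $\operatorname{span}(b_{n+1},\dots,b_r)$ in $V_2$. Set $\ell^2=8(d+R^2)/(\varepsilon d)=O(1/\varepsilon)$. We make two changes.

1. For $j\le n$, divide $b_j$ by $\kappa_0$ and multiply $a_j$ by $\kappa_0$. This does not change $f$.
2. For $i\le n$, replace the pair of units for $e_i$ by the pair with rows $(\pm\ell e_i+v_i)/\sqrt2$ and columns $\pm\sqrt2\,e_i/((1+s)\ell)$.

Since $\phi$ is 1-Lipschitz, the second change moves the $e_i$ coordinate of $f(x)$ by at most $2|v_i^Tx|/\ell$. The resulting error lies in $V_1$ and has mean square at most $4(n+R^2)/\ell^2\le\varepsilon d/2$. The error in $V_2$ is unchanged, so the network is $\varepsilon$-accurate.

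The new $B^TB$ is block diagonal with respect to $V_1\oplus V_2$. On $V_1$, its eigenvalues belong to $\{1,\ell^2\}$. On $V_2$, in terms of the original $b_j$, it equals
$$\sum_{i\le n}v_iv_i^T+\sum_{n<j\le r}b_jb_j^T+\kappa_0^{-2}\sum_{j\le n}b_jb_j^T.$$
Since $b_i^Tb_j=\delta_{ij}+(\kappa_0^2-1)/r$, the first two sums together have all their eigenvalues on $V_2$ in $[1,\,1+\kappa_0^2(r-n)/r]$. The last term lies between $0$ and $I$. The claim follows with $M=2+\kappa_0^2(r-n)/r$, because $u\in V_2$. ∎

## E Proof of Theorem 2: Least Stretching

**(a)** Corollary 1 with $Y=\mu$ gives
$$\frac{\|B\mu\|^2}{\|B\|_F^2}\ge\Big(\frac{2-\alpha}\alpha-o(1)\Big)2L.$$
Multiplying by $d/\|\mu\|^2$ gives the lower bound. For the upper bound, normalize the rows of the network in Lemma 2(a). Then $\|B\mu\|^2=\sum_jt_j^2=2L(2d-h)$ and $\|B\|_F^2=h$.

**(b)** Let $P$ be the projection onto the orthogonal complement of the rows with $|t_j|\le t_\varepsilon$. By (1), $\operatorname{rank}P\ge3d-2h-2\delta_\varepsilon d$. Hence
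$$\|B\mu\|^2=\sum_jt_j^2\|b_j\|^2\ge t_\varepsilon^2\sum_{|t_j|>t_\varepsilon}\|b_j\|^2\ge t_\varepsilon^2\|BP\|_F^2\ge t_\varepsilon^2\,(3d-2h-2\delta_\varepsilon d)_+\,\sigma_d^2 .$$
Dividing by $\|\mu\|^2$ gives the lower bound. The upper bound is Lemma 2(b), since $\Gamma\to\infty$. ∎

## F Proof of Theorem 3: Least Condition Number

Normalize so that $\sigma_d=1$, and put $\eta=\max\{1/L,(\varepsilon\kappa^2)^{1/4}\}$, which tends to zero. Let $y_j=\max\{1,\|b_j\|^2\}\le\kappa^2$. Define $\tilde A$ and $\tilde B$ by $\tilde a_j=\sqrt{y_j}\,a_j$ and $\tilde b_j=b_j/\sqrt{y_j}$. They represent the same $f$, and $\|\tilde B\|_F^2\le h\le2d$.

**Step 1: Hermite expansion.** Write $\phi(x+t)=\sum_kp_k(t)H_k(x)$ and $w_j=b_j/\|b_j\|$. Define
$$D=\operatorname{diag}(p_1(t_j)),\qquad K_{ij}=\sum_{k\ge2}p_k(t_i)p_k(t_j)(w_i^Tw_j)^{k-1}.$$
We have $0\preceq D\preceq I$, since $p_1(t)=s+(1-s)\Phi(t)$. The Schur product theorem gives $K\succeq0$. Using $\mathbb E\,H_k(w_i^TZ)H_k(w_j^TZ)=(w_i^Tw_j)^k$ and dropping the constant term of the error,
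$$\varepsilon d\ge\|\tilde AD\tilde B-I\|_F^2+\operatorname{tr}\big[\tilde A^T\tilde A\,(\tilde B\tilde B^T\circ K)\big], \tag{3}$$
where $\circ$ is the entrywise product. Both terms are nonnegative.

The diagonal entry $\nu_j=K_{jj}$ is the squared distance in $L^2(\gamma)$ from $\phi(\cdot+t_j)$ to the affine functions. Restricting to the interval of radius one around the kink gives
$$\nu_j\ge c\,e^{-(|t_j|+1)^2/2} \tag{4}$$
for a constant $c>0$ depending only on $s$.

**Step 2: The decoder has few small singular values.** Let $P_0$ project onto the eigenvectors of $\tilde A\tilde A^T$ with eigenvalue below $\eta$, and let $n_0$ be its rank. By (3) and Cauchy–Schwarz,
$$n_0=\operatorname{tr}P_0(I-\tilde AD\tilde B)+\operatorname{tr}P_0\tilde AD\tilde B\le\sqrt{n_0\varepsilon d}+\sqrt{2n_0\eta d}.$$
Hence $n_0=o(d)$. It follows that $\tilde A^T\tilde A\succeq\eta(I-Q)$ for an orthogonal projection $Q$ of rank $k=h-d+n_0$.

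**Step 3: A weighted bound on the margins.** Write $K=S\hat KS$, where $S=\operatorname{diag}(\sqrt{\nu_j})$ and $\hat K\succeq0$ has unit diagonal. Let $F=(I-Q)\circ\hat K$. Both $F$ and $I-F=Q\circ\hat K$ are positive semidefinite, and $\operatorname{tr}F=h-k$.

By Ky Fan's principle, for any symmetric matrix $E$, the trace $\operatorname{tr}(FE)$ is at least the sum of the $h-k$ smallest eigenvalues of $E$. Thus (3) gives
$$\frac{\varepsilon d}\eta\ge\operatorname{tr}\big[(I-Q)(\tilde B\tilde B^T\circ K)\big]=\operatorname{tr}\big[F\,S\tilde B\tilde B^TS\big]\ge\sum_{i=k+1}^d\sigma_i(S\tilde B)^2 .$$

Let the columns of $V\in\mathbb R^{d\times(d-k)}$ be the last $d-k$ right singular vectors of $S\tilde B$. Take the polar decomposition $BV=OY$, where $O$ has orthonormal columns. We have $Y\succeq I$ because $\sigma_d(B)=1$. Let $\omega_j$ be the squared norm of row $j$ of $O=BVY^{-1}$. Then
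$$\omega_j\le\min\{1,\|b_j\|^2\},\qquad\sum_j\omega_j=d-k,\qquad\sum_j\frac{\omega_j\nu_j}{y_j}=\|S\tilde BVY^{-1}\|_F^2\le\frac{\varepsilon d}\eta .$$
By Markov's inequality, the set $\mathcal I=\{j:\nu_j\le\varepsilon y_j/\eta^2\}$ has total weight
$$\sum_{j\in\mathcal I}\omega_j\ge d-k-\eta d=(2-\alpha-o(1))d.$$

**Step 4: Summing the contributions.** For $j\in\mathcal I$, (4) gives
$$(|t_j|+1)^2\ge2\log\frac{c\eta^2}{\varepsilon y_j}.$$
If $y_j\le2L$, then $\eta\ge1/L$ yields $t_j^2\ge(2-o(1))L$. If $y_j>2L$, then $\eta^2/(\varepsilon y_j)\ge(\varepsilon\kappa^2)^{-1/2}\to\infty$, so eventually $|t_j|\ge1$. In both cases $y_jt_j^2\ge(2-o(1))L$, uniformly in $j\in\mathcal I$. Since $\|b_j\|^2=y_j\min\{1,\|b_j\|^2\}\ge y_j\omega_j$,
$$\|B\mu\|^2=\sum_jt_j^2\|b_j\|^2\ge\sum_{j\in\mathcal I}\omega_jy_jt_j^2\ge(2-\alpha-o(1))\,2Ld.$$
Dividing by $\|\mu\|^2$ proves the first claim.

**Step 5: The three regimes.** Note that $\kappa^2\ge\|Bu\|^2/\sigma_d^2$.

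- Suppose $\varepsilon\Gamma\to0$. Lemma 2(a) gives the upper bound. Nearly optimal encoders therefore have $\varepsilon\kappa^2\to0$, and the first claim gives the lower bound.
- Suppose $\varepsilon\Gamma\to\infty$ and $\alpha<3/2$. Theorem 2(b) gives the lower bound, and Lemma 2(b) gives the upper bound.
- Suppose $\varepsilon\Gamma\to\infty$ and $\alpha>3/2$. Eventually $M=2$ in Lemma 2(b), so $\kappa_*^2=O(1/\varepsilon)$. If $\varepsilon\kappa_*^2\to0$ along a subsequence, the first claim would give $\varepsilon\kappa_*^2\ge(2-\alpha-o(1))\varepsilon\Gamma\to\infty$, a contradiction. ∎

## G Proof of Corollary 2: Alignment

Rescale $q_i$ so that $q_i=u+\tan\theta_i\,v_i$, where $v_i\perp u$ is a unit vector. Write $\hat x=x/\|x\|$. For nonzero vectors,
$$\|\hat x-\hat y\|\le\frac{2\|x-y\|}{\|y\|},\qquad1-\cos(x_1,x_2)\le\|\hat x_1-\hat y\|^2+\|\hat x_2-\hat y\|^2 .$$
Taking $x_i=Bq_i$ and $y=Bu$, which is nonzero by Theorem 2(a), gives
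$$1-\cos(Bq_1,Bq_2)\le4\sum_{i=1}^2\tan^2\theta_i\,\frac{\|Bv_i\|^2}{\|Bu\|^2}.$$
This also holds if some $Bq_i=0$, since the right side is then at least 4.

Replace $B$ by $BO$, where $O$ is independent of $B$ and uniform among the orthogonal maps fixing $u$. This changes neither the law of $B$ nor $\|Bu\|$, and $\mathbb E_O\|BOv_i\|^2\le\|B\|_F^2/(d-1)$. Theorem 2(a) now gives the result. ∎
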